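\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{B^s_{p,q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{An elementary proof of the Besov regularity criterion\\ for sparse random wavelet series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Bochkina's criterion for a wavelet series with independent sparse coefficients to belong to a Besov space $\B$ with probability 1, for arbitrary scale and sparsity parameters. We give a short proof based on first moments, Chebyshev's inequality and the Borel--Cantelli lemmas. It needs no strong law of large numbers, limit theorem for maxima, three series theorem or Poisson coupling. The original statement has to be corrected: in three ranges of the parameters its condition is necessary but, as we show by examples, not sufficient. Outside these ranges we prove the statement with no added hypothesis. Inside them we prove it under one further assumption on the parameters, and we also give the exact criterion that holds without this assumption.
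\end{abstract}

\section{Introduction}

In the Bayesian wavelet approach to the regression model
\[
Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\]
a prior for $f$ is specified through its wavelet coefficients. A common choice makes each coefficient at level $j$ equal to zero with probability $1-\pi_j$, and otherwise draws it from a distribution $H$ rescaled by $\tau_j$. To see what such a prior assumes about $f$, one asks which Besov spaces contain $f$ almost surely.

Abramovich, Sapatinas and Silverman \cite{ASS} answered this question for normal $H$, with $\tau_j$ and $\pi_j$ essentially geometric. Pensky \cite{Pen} considered other distributions, and Cioica et al.\ \cite{Cio} studied sparse Gaussian expansions on Lipschitz domains. The work closest to ours is that of Bochkina \cite{Boc}, whose main result, Theorem 2 there, states a necessary and sufficient condition in five cases without prescribing the form of $\tau_j$ or $\pi_j$. More recently, Horst, Jahn and Voigtlaender \cite{HJV} treated series on $\mathbb{R}^d$ with parametric scales, under moment conditions for $p<\infty$ and a boundedness condition for $p=\infty$. We know of no treatment of arbitrary $\tau_j$ and $\pi_j$ in these five cases other than \cite{Boc}.

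Our aim is a simpler proof of the main theorem of \cite{Boc}. The original argument seeks the limit, or the limit law, of the normalised $\ell^p$ norm of the coefficients at level $j$. Much less is needed. A lower bound that holds with probability bounded away from zero gives necessity, and for finite $q$ a bounded $q$th moment gives sufficiency. For $q=\infty$ the moment is replaced by a summable tail bound. Each of these estimates takes a few lines.

The theorem cannot be proved exactly as printed, because its sufficiency part is false in three ranges. Table~\ref{tab} shows what we prove. Together, Theorems~\ref{th:main} and~\ref{th:exact} give a necessary and sufficient condition under the original hypotheses of each of the five cases.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Case of \cite[Theorem 2]{Boc} & Sufficiency as printed & True under & Exact criterion\\
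\hline
1 with $q\le p$ & true & & Theorem~\ref{th:main}\\
2 with $q<\infty$ & true & & Theorem~\ref{th:main}\\
3; 4 with $p=\infty$; 5 & true & & Theorem~\ref{th:main}\\
\hline
1 with $q>p$ & false (Example~\ref{ex:1}) & (A1) & Theorem~\ref{th:exact}\\
2 with $q=\infty$ & false (Example~\ref{ex:2}) & (A2) & Theorem~\ref{th:exact}\\
4 with $p<\infty$ & false (Example~\ref{ex:4}) & (A3) & Theorem~\ref{th:exact}\\
\hline
\end{tabular}
\caption{Status of the original statement. Necessity holds throughout. Assumptions (A1)--(A3) are given in Section~\ref{sec:genass}.}\label{tab}
\end{table}

The individual tools are classical. First moments and the Borel--Cantelli lemmas are used for this problem in \cite{ASS,Boc}. Integrating over an event on which a random norm is bounded is a standard device for random series, see Kahane \cite{Kah}. The truncation in case 1 is Kolmogorov's, and the role of geometrically growing sample sizes is known from Asmussen and Kurtz \cite{AK} and Gut \cite{Gut}. The use of a submultiplicative function in case 4 is due to Kruglov \cite{Kru}. We prove what we need of all these. Apart from basic probability, the only result we quote is the wavelet characterisation of Besov spaces.

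Section~\ref{sec:def} fixes the notation. Section~\ref{sec:simple} states the result for geometric parameters, and Section~\ref{sec:general} contains the general theorem, the counterexamples and the exact criteria. The proofs are in the appendices, and the whole proof of the main theorem is in Appendices~\ref{app:lem} and~\ref{app:main}.

\section{Wavelet series and Besov spaces}\label{sec:def}

\subsection{Probability model}

Let $\phi_{j_0m}$ and $\psi_{jk}$ form a periodic orthonormal wavelet basis on $[0,1]$ of regularity $r$. We consider the series
\begin{equation}\label{eq:f}
f=\sum_{m=0}^{2^{j_0}-1}u_{j_0m}\phi_{j_0m}+\sum_{j\ge j_0}\sum_{k=0}^{2^j-1}w_{jk}\psi_{jk},
\end{equation}
where the $u_{j_0m}$ are fixed and
\begin{equation}\label{eq:prior}
w_{jk}=\tau_jz_{jk},\qquad z_{jk}\sim(1-\pi_j)\delta_0+\pi_jH\quad\text{independently}.
\end{equation}
Here $\tau_j>0$, $\pi_j\in[0,1]$, and $H$ is a distribution on $\mathbb{R}$ with no atom at $0$. Let $\xi\sim H$ and $G(x)=\PP(|\xi|>x)$. The number $N_j$ of nonzero coefficients at level $j$ is binomial, with mean
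\[
n_j=2^j\pi_j .
\]

\subsection{Besov spaces}

Throughout, $1\le p,q\le\infty$, $0<s<r$, $s'=s+1/2-1/p$ and $1/\infty=0$. For these parameters, the series \eqref{eq:f} represents an element of $\B$ if and only if the sequence $(2^{js'}\|(w_{jk})_k\|_p)_j$ is in $\ell^q$; see \cite{Mey} and \cite[Theorem 2]{DJ}. Thus
\begin{equation}\label{eq:besov}
f\in\B\iff(a_jX_j)\in\ell^q,\qquad\text{where}\quad a_j=2^{js'}\tau_j,\quad X_j=\|(z_{jk})_k\|_p .
\end{equation}
Finitely many levels do not affect \eqref{eq:besov}, and we discard them whenever convenient.

\section{Simple parametrisation}\label{sec:simple}

\subsection{Assumptions on the distribution}

In this section, as in \cite{ASS},
\begin{equation}\label{eq:hyper}
\tau_j^2=C_12^{-\alpha j},\qquad\pi_j=\min(1,C_22^{-\beta j}),
\end{equation}
with $C_1,C_2>0$, $\alpha\ge0$ and $0\le\beta\le1$. For $p=\infty$ we need the two classes of tails considered in \cite{Boc}.

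\begin{definition}
Suppose that $G(t)>0$ for all $t$. The tail $G$ is of \emph{Gumbel type}, with auxiliary function $g>0$, if $G(t+xg(t))/G(t)\to e^{-x}$ as $t\to\infty$ for every real $x$. It is of \emph{Fr\'echet type}, with index $\nu>0$, if $G(tx)/G(t)\to x^{-\nu}$ as $t\to\infty$ for every $x>0$.
\end{definition}

\noindent\textbf{Assumption H.}
\begin{enumerate}
\item If $\beta<1$ and $p<\infty$, then $\E|\xi|^p<\infty$.
\item If $\beta<1$ and $p=\infty$, then either (a) $G$ is of Fr\'echet type, with $q<\nu$ or $q=\infty$, or (b) all moments of $\xi$ are finite.
\item If $\beta=1$ and $q<\infty$, then $\E|\xi|^q<\infty$.
\item If $\beta=1$ and $q=\infty$, then $\E\log(1+|\xi|)<\infty$.
\end{enumerate}
This is Assumption H of \cite{Boc}, with the power exponential tail bound weakened to 2(b).

\subsection{Regularity properties}

Put $s_0=(\alpha-1)/2+\beta/p-\delta_H$, where $\delta_H=(1-\beta)/\nu$ under H2(a) and $\delta_H=0$ otherwise.

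\begin{theorem}\label{th:simple}
Assume \eqref{eq:prior}, \eqref{eq:hyper} and Assumption H.
\begin{enumerate}
\item If $s\ne s_0$, then $f\in\B$ almost surely if and only if $s<s_0$.
\item Let $s=s_0$. If $p=q=\infty$, assume that $\xi$ is unbounded. Under H2(a), assume that $\liminf_{x\to\infty}x^\nu G(x)>0$. Then $f\in\B$ almost surely if and only if $\beta<1$, $p<\infty$ and $q=\infty$.
\end{enumerate}
\end{theorem}

This is Theorem 1 of \cite{Boc}, with two provisos added at $s=s_0$. In Appendix~\ref{app:simple} we deduce it from Theorem~\ref{th:main} and show that neither proviso can be dropped.

\section{General case}\label{sec:general}

\subsection{Assumptions on the parameters}\label{sec:genass}

For $n_j>1$, let $b_j>0$ be any number such that
\begin{equation}\label{eq:b}
G(b_j)\le1/n_j\le\PP(|\xi|\ge b_j).
\end{equation}
Any solution of $G(b_j)=1/n_j$, the equation used in \cite{Boc}, has this property. Define also
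\[
V(x)=\#\{j:\ a_jx>1\},\qquad x\ge0 .
\]
If $M(j)=1/a_j$ is eventually increasing, then $V$ differs by a bounded amount from the (generalised) inverse $M^{-1}$ that appears in \cite{Boc}.

Each of the next assumptions, in which $K\ge1$ is a constant, is used in one range only.
\begin{itemize}
\item[(A1)] For every $x>0$, at most $K$ levels $j$ have $n_j\in[x,2x)$.
\item[(A2)] $n_{j+1}\le Kn_j$ for all large $j$.
\item[(A3)] $1+V\big((x^p+y^p)^{1/p}\big)\le K(1+V(x))(1+V(y))$ for all $x,y\ge0$.
\end{itemize}
Assumption (A1) holds if $n_j$ grows geometrically, and (A2) holds if $\pi_j$ is nonincreasing. Assumption (A3) holds if $a_j$ equals $2^{-\theta j}$ or $j^{-\theta}$ with $\theta>0$, or $(\log j)^{-\theta}$ with $\theta\ge1/p$.

\subsection{Regularity properties}

The cases below are numbered as in \cite[Theorem 2]{Boc}.

\begin{theorem}\label{th:main}
Let $f$ be given by \eqref{eq:f} and \eqref{eq:prior}.
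\begin{enumerate}
\item Let $p<\infty$, $\E|\xi|^p<\infty$ and $n_j\to\infty$. If $q>p$, assume (A1). Then
\[
\PP(f\in\B)=1\iff(a_jn_j^{1/p})\in\ell^q .
\]
\item Let $p=\infty$ and $n_j\to\infty$. Let $G$ be of Gumbel type, or of Fr\'echet type with $q<\nu$. If $q=\infty$, assume (A2) and
\begin{equation}\label{eq:gum}
g(b_j)\,b_j^{-1}\log j\to0 .
\end{equation}
Then
\[
\PP(f\in\B)=1\iff(a_jb_j)\in\ell^q .
\]
\item Let $q<\infty$ and $\E|\xi|^q<\infty$, and let $n_j$ have a positive finite limit. Then
\[
\PP(f\in\B)=1\iff(a_j)\in\ell^q .
\]
\item Let $q=\infty$, and let $n_j$ have a positive finite limit. If $p<\infty$, assume (A3). Then
\[
\PP(f\in\B)=1\iff\E V(|\xi|/c)<\infty\ \text{ for some }c>0 .
\]
\item If $\sum_jn_j<\infty$, then $\PP(f\in\B)=1$.
\end{enumerate}
The implications from left to right hold without (A1)--(A3).
\end{theorem}

\begin{remark}
Assumptions (A1)--(A3) are the only additions to the original hypotheses, and the original monotonicity assumptions are not needed. Condition \eqref{eq:gum} is hypothesis 2(a) of \cite[Theorem 2]{Boc}, where the auxiliary function is taken to be $g=-G/G'$. It is imposed there for all $q$, and we need it only for $q=\infty$. The limit of $n_j$ in cases 3 and 4 is also positive in \cite{Boc} (see Lemma 3 there); with limit zero, case 3 would contradict case 5.
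\end{remark}

\subsection{Counterexamples}

We show that none of (A1)--(A3) can be omitted. Since $\tau_j$ is arbitrary, we may prescribe $a_j>0$ freely. By Lemma~\ref{lem:bc} in Appendix~\ref{app:lem}, $f\notin\B$ almost surely unless
\begin{equation}\label{eq:T}
\sum_jn_jG(c/a_j)<\infty\quad\text{for some }c>0 .
\end{equation}

\begin{example}[Case 1, $q>p$]\label{ex:1}
Choose $\nu>p$ so close to $p$ that $2/\nu-1/p>1/q$. Let $G(x)=x^{-\nu}$ for $x\ge1$, $n_j=j$ and $a_j=j^{-2/\nu}$. Then $\E|\xi|^p<\infty$ and $(a_jn_j^{1/p})\in\ell^q$. However, $n_jG(c/a_j)=c^{-\nu}/j$ for large $j$, so \eqref{eq:T} fails. In particular $X_j^p/n_j$ is almost surely unbounded, so the strong law in \cite[Lemma 1]{Boc} also fails in the stated generality.
\end{example}

\begin{example}[Sharpness of (A1)]
For $q>p$, the conclusion of case 1 fails, for some $H$ and $\tau_j$, for \emph{every} sequence $n_j\to\infty$ that violates (A1). Take an integer $L$ with $L^{1-p/q}\ge4$. For $m\ge1$, choose $x_m\ge1$ and disjoint sets $I_m$ of $L^m$ levels such that $n_j\in[x_m,2x_m)$ on $I_m$. Put $\rho_m=1/(L^mx_m)$ and $y_m=2^{-m}/\rho_m$. Let $|\xi|^p$ be uniform on $[y_m,2y_m]$ with probability $\rho_m$, and uniform on $[0,1]$ with the remaining probability. Then $\E|\xi|^p\le3$.

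Let $a_j^p=m/y_m$ on $I_m$, and $a_j=4^{-j}$ at all other levels. The $\ell^{q/p}$ norm of $(a_j^pn_j)_{j\in I_m}$ is at most $2m2^{-m}$, so $(a_jn_j^{1/p})\in\ell^q$. But each $I_m$ with $m\ge c^p$ contributes at least $L^mx_m\rho_m=1$ to the series in \eqref{eq:T}.
\end{example}

\begin{example}[Case 2, $q=\infty$]\label{ex:2}
Let $\kappa(t)=1$ on $[0,1]$ and $\kappa(t)=t^{-1-\cos(2\pi\log t)/2}$ for $t\ge1$, and put $U(t)=\exp\int_0^t\kappa$. Integration over $m+1/3\le\log t\le m+2/3$ shows that
\begin{equation}\label{eq:U}
\log\frac{U(e^{m+1})}{U(e^m+1)}\ge\frac{e^{m/4}}3,\qquad m=1,2,\dots
\end{equation}
Define $G$ by $G(U(t))=e^{-t}$, $t\ge0$. Then $g=-G/G'$ satisfies $g(U(t))=U'(t)=\kappa(t)U(t)$. Since $(\log U')'=\kappa+\kappa'/\kappa\to0$, we have $(U(t+x)-U(t))/U'(t)\to x$ for every $x$. By monotonicity, $G$ is of Gumbel type with auxiliary function $g$.

Let $J_m=\lceil\exp(e^{m+1})\rceil$. On the block $J_m\le j<J_{m+1}$, let $\log n_j$ increase strictly within $[e^m,e^m+1]$. Then $1<n_j\le j$ and $b_j=U(\log n_j)$. On this block $g(b_j)/b_j=\kappa(\log n_j)\sim e^{-3m/2}$ and $\log j\le e^{m+2}$, so \eqref{eq:gum} holds.

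Take $a_j=1/b_j$, so that $(a_jb_j)\in\ell^\infty$. For fixed $c$ and large $m$, \eqref{eq:U} gives $G(cb_j)\ge G(U(e^{m+1}))\ge1/J_m$ throughout the block. The block has at least $J_m$ levels, so \eqref{eq:T} fails.
\end{example}

\begin{example}[Case 4, $p<\infty$]\label{ex:4}
Let $n_j=1$, let $|\xi|$ be uniform on $[1,2]$, and let $a_j=(\log j)^{-\theta}$ with $0<\theta<1/p$. Then $\E V(|\xi|)<\infty$. For $1\le m\le2^j$ we have $\PP(N_j=m)\ge m^{-m}/4$. Fix $\gamma\in(p\theta,1)$ and put $m_j=\lceil(\log j)^\gamma\rceil$. Since $m_j^{m_j}\le j$ for large $j$, almost surely $N_j=m_j$ infinitely often. Along these levels $a_jX_j\ge(\log j)^{\gamma/p-\theta}\to\infty$.
\end{example}

\subsection{Exact criteria in the remaining ranges}

Without (A1)--(A3), the printed conditions have to be replaced by the following ones. They are not used in the proof of Theorem~\ref{th:main}.

\begin{theorem}\label{th:exact}
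Let $f$ be given by \eqref{eq:f} and \eqref{eq:prior}.
\begin{enumerate}
\item Let $p=q=\infty$. Then $f\in\B$ almost surely if and only if \eqref{eq:T} holds.
\item Let $p<q<\infty$, $\E|\xi|^p<\infty$ and $n_j\to\infty$. Then $f\in\B$ almost surely if and only if
\[
(a_jn_j^{1/p})\in\ell^q\quad\text{and}\quad\sum_jn_j\E\min(1,|a_j\xi|^q)<\infty .
\]
\item Let $p<q=\infty$. Then $f\in\B$ almost surely if and only if, for some $c>0$,
\[
\sum_jn_jG(c/a_j)<\infty\quad\text{and}\quad
\sum_j\inf_{\lambda\ge0}e^{-4\lambda}\Big[1-\pi_j+\pi_j\E e^{\lambda\min(1,|a_j\xi/c|^p)}\Big]^{2^j}<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $p<q<\infty$, part 2 shows that (A1) can be replaced by $\E|\xi|^q<\infty$, since $n_ja_j^q\le(a_jn_j^{1/p})^q$ when $n_j\ge1$. Part 1 covers Fr\'echet tails with $q=\infty$, which the hypothesis $q<\nu$ excludes from case 2. For $G(x)\sim x^{-\nu}$ and $n_j\to\infty$ the criterion is $\sum_j(a_jb_j)^\nu<\infty$, so boundedness of $a_jb_j$ is not enough.
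\end{remark}

\section{Discussion}

The proof in \cite{Boc} uses a strong law for sums of random length in case 1, an adaptation of the limit theory of maxima in case 2, a Poisson coupling in cases 3 and 4, and the three series theorem in cases 2 and 3. Here the strong law is replaced by one application of Chebyshev's inequality, and the limit theory by union bounds, with a single argument for both types of tail when $q$ is finite. The coupling is replaced by the inequality $\binom nm\le n^m/m!$, and the three series theorem by Lemma~\ref{lem:comp}.

The counterexamples have a common cause. When $q>p$ or $q=\infty$, the Besov norm can be dominated by rare levels at which $X_j$ is far above its typical size. Assumptions (A1)--(A3) prevent this, while Theorem~\ref{th:exact} takes such levels into account. We have not examined the results of \cite{Boc} on priors that depend on the sample size or on the continuous wavelet transform.

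\appendix

\section{Two lemmas on random sequences}\label{app:lem}

\begin{lemma}\label{lem:comp}
Let $Z_j\ge0$ be finite random variables and let $c_j\ge0$ be constants.
\begin{enumerate}
\item[(i)] If $\PP(Z_j\ge\delta)\ge\delta$ for some $\delta>0$ and all large $j$, and $(c_jZ_j)\in\ell^q$ almost surely, then $(c_j)\in\ell^q$.
\item[(ii)] If $q<\infty$, $\limsup_j\E Z_j^q<\infty$ and $(c_j)\in\ell^q$, then $(c_jZ_j)\in\ell^q$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $R$ so that $A=\{\|(c_jZ_j)\|_q\le R\}$ has probability at least $1-\delta/2$. Then $A_j=A\cap\{Z_j\ge\delta\}$ has probability at least $\delta/2$ for large $j$. If $q=\infty$, this gives $\delta c_j\le R$. If $q<\infty$, take expectations in $\sum_j(\delta c_j)^q1_{A_j}\le R^q$.

(ii) A tail of the series $\sum_jc_j^qZ_j^q$ has finite expectation.
\end{proof}

\begin{lemma}\label{lem:bc}
A countable family of independent finite random variables $Y_i\ge0$ is almost surely bounded if $\sum_i\PP(Y_i>c)<\infty$ for some $c>0$, and almost surely unbounded otherwise. Consequently, if \eqref{eq:T} fails, then $f\notin\B$ almost surely. If \eqref{eq:T} holds and $p=q=\infty$, then $f\in\B$ almost surely.
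\end{lemma}

\begin{proof}
Apply the two Borel--Cantelli lemmas with $c=1,2,\dots$. For the last two assertions take the family $a_j|z_{jk}|$. Its supremum is at most $\|(a_jX_j)\|_q$, with equality if $p=q=\infty$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Fix $\epsilon>0$ with $G(\epsilon)\ge1/2$. For every $p$ and $x>0$, independence gives
\begin{equation}\label{eq:low}
\PP(X_j\ge x)\ge\PP\big(\max_k|z_{jk}|\ge x\big)\ge1-\exp\{-n_j\PP(|\xi|\ge x)\}.
\end{equation}

\medskip\noindent\textbf{Case 1.}
Put $Z_j=X_j/n_j^{1/p}$ and $\eta=|\xi|^p$. The number of $k$ with $|z_{jk}|>\epsilon$ is binomial with mean at least $n_j/2$. By Chebyshev's inequality it is at least $n_j/4$ with probability tending to 1. Hence $\PP(Z_j\ge\epsilon/4)\to1$, and Lemma~\ref{lem:comp}(i) gives necessity. Since $\E Z_j^p=\E\eta$, Lemma~\ref{lem:comp}(ii) gives sufficiency for $q\le p$.

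Let $q>p$. Delete from $Z_j^p=n_j^{-1}\sum_k|z_{jk}|^p$ the terms with $|z_{jk}|^p>n_j$. What remains has mean at most $\E\eta$ and variance at most $n_j^{-1}\E[\eta^21_{\eta\le n_j}]$. The union bound and Chebyshev's inequality give
\[
\PP(Z_j^p>\E\eta+1)\le n_j\PP(\eta>n_j)+n_j^{-1}\E[\eta^21_{\eta\le n_j}]
=\E\Big[\eta\min\Big(\frac{n_j}\eta,\frac\eta{n_j}\Big)\Big].
\]
Group the $n_j$ into the intervals $[2^m\eta,2^{m+1}\eta)$, $m\in\mathbb{Z}$. By (A1), the sum over $j$ of the minima is at most $4K$. So the probabilities are summable and $(Z_j)$ is almost surely bounded, which gives sufficiency.

\medskip\noindent\textbf{Case 2.}
Put $Z_j=X_j/b_j$, and note that $b_j\to\infty$. By \eqref{eq:b} and \eqref{eq:low}, $\PP(Z_j\ge1)\ge1-e^{-1}$. Lemma~\ref{lem:comp}(i) gives necessity, for every $q$ and either type of tail.

Let $q<\infty$. There is $\theta<2^{-q}$ such that $G(2t)\le\theta G(t)$ for large $t$. For a Fr\'echet tail this follows from $q<\nu$. For a Gumbel tail and any $x>0$, we have $G(t-xg(t))\sim e^xG(t)\to0$. As $G=1$ on $(-\infty,0]$, this forces $xg(t)<t$ for large $t$, and so $\limsup G(2t)/G(t)\le e^{-x}$. For large $j$ and all integers $m\ge0$ we now have
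\[
\PP(Z_j>2^m)\le n_jG(2^mb_j)\le\theta^m .
\]
Hence $\E Z_j^q\le1+\sum_{m\ge0}2^{(m+1)q}\theta^m$, and Lemma~\ref{lem:comp}(ii) gives sufficiency.

Let $q=\infty$, so that the tail is of Gumbel type, and put $x=2+\log K$. For large $j$, let $i>j$ be the first level with $n_i\ge en_j$. By (A2), $n_i<eKn_j$, and therefore
\[
G(b_j+xg(b_j))<\frac{G(b_j)}{eK}<\frac1{n_i}\le\PP(|\xi|\ge b_i).
\]
Thus $b_i\le b_j+xg(b_j)\le(1+1/\log j)b_j$, by \eqref{eq:gum}. Performing this step $\lceil2\log j\rceil$ times in succession, we reach a level $i$ with $n_i\ge j^2n_j$ and $b_i\le e^3b_j$. Then $\PP(Z_j>e^3)\le n_jG(b_i)\le j^{-2}$. So $(Z_j)$ is almost surely bounded, which gives sufficiency.

\medskip\noindent\textbf{Case 3.}
Necessity follows from \eqref{eq:low} with $x=\epsilon$ and Lemma~\ref{lem:comp}(i). Let $\Lambda=\sup_jn_j$ and $R_m=\|(\xi_1,\dots,\xi_m)\|_p$, where the $\xi_i$ are independent copies of $\xi$. Given $N_j=m$, the variable $X_j$ has the law of $R_m$, and
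\begin{equation}\label{eq:bin}
\PP(N_j=m)\le\binom{2^j}m\pi_j^m\le\frac{\Lambda^m}{m!}.
\end{equation}
Since $R_m\le|\xi_1|+\dots+|\xi_m|$, we obtain $\E X_j^q\le\E|\xi|^q\sum_mm^q\Lambda^m/m!$. Lemma~\ref{lem:comp}(ii) gives sufficiency.

\medskip\noindent\textbf{Case 4.}
Since $\E V(|\xi|/c)=\sum_jG(c/a_j)$, the stated condition is equivalent to \eqref{eq:T}. By Lemma~\ref{lem:bc} it is necessary, and it is sufficient if $p=\infty$.

Let $p<\infty$ and $W=K(1+V)$. By (A3) and induction, $W(R_m/c)\le\prod_{i\le m}W(|\xi_i|/c)$. Using \eqref{eq:bin},
\[
\sum_j\PP(a_jX_j>c)\le\sum_{m\ge1}\frac{\Lambda^m}{m!}\,\E V(R_m/c)\le\exp\{\Lambda\,\E W(|\xi|/c)\}<\infty .
\]
So $(a_jX_j)$ is almost surely bounded.

\medskip\noindent\textbf{Case 5.}
Here $\E\sum_jN_j<\infty$, so almost surely $X_j=0$ for all large $j$. \qed

\section{Proof of Theorem \ref{th:simple}}\label{app:simple}

Write $d_j=2^{j(s-s_0)}$, and let $\asymp$ mean that the ratio is bounded above and below. Then $n_j\asymp2^{j(1-\beta)}$. Under H1, (A1) holds and $a_jn_j^{1/p}\asymp d_j$, so case 1 applies. Under H3, $a_j\asymp d_j$ and case 3 applies.

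Under H2(a), $a_jn_j^{1/\nu}\asymp d_j$. From $G(2x)/G(x)\to2^{-\nu}$ we get $G(x)=x^{-\nu+o(1)}$, and hence $a_jb_j=2^{o(j)}d_j$. If $s>s_0$, the necessity argument of case 2 excludes almost sure membership. If $s<s_0$, case 2 applies for $q<\nu$. For $q=\infty$, Lemma~\ref{lem:bc} applies because $n_jG(1/a_j)=2^{o(j)}d_j^\nu$ is summable. If $s=s_0$, the proviso on $G$ keeps the terms in \eqref{eq:T} away from zero.

Under H2(b) or H4, $a_j\asymp d_j$. Let $s<s_0$. Under H2(b), $\E X_j\le(n_j\E|\xi|^t)^{1/t}$ for every $t\ge1$, and a large $t$ gives $\sum_ja_j\E X_j<\infty$. Under H4, $1+V(x)\asymp\log(2+x)$, so case 4 applies.

Now let $s\ge s_0$ under H2(b) or H4. By \eqref{eq:low} and Lemma~\ref{lem:comp}(i), almost sure membership requires $(d_j)\in\ell^q$, that is, $s=s_0$ and $q=\infty$. If $\xi$ is unbounded, \eqref{eq:T} then fails. Otherwise $p<\infty$ by the proviso, and so $\beta=1$. For each $m$, the binomial probability that exactly $m$ of the $|z_{jk}|$ exceed $\epsilon$ has a positive limit as $j\to\infty$. By Lemma~\ref{lem:bc}, $(X_j)$ is almost surely unbounded. \qed

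\medskip
To see that both provisos are needed, let $s=s_0$ and $p=q=\infty$. If $\xi$ is bounded, then so is $(a_jX_j)$. If $\beta<1$ and $G(x)\sim x^{-\nu}(\log x)^{-2}$, the terms in \eqref{eq:T} are $O(j^{-2})$. In both situations $f\in\B$ almost surely.

\section{Proof of Theorem \ref{th:exact}}

Part 1 is contained in Lemma~\ref{lem:bc}. For the other parts put
\[
Y_{jk}=\min(1,|a_jz_{jk}/c|^p),\qquad S_j=\sum_kY_{jk}.
\]
If $\sum_jn_jG(c/a_j)<\infty$, then almost surely
\begin{equation}\label{eq:S}
S_j=(a_jX_j/c)^p\quad\text{for all large }j .
\end{equation}

\medskip\noindent\textbf{Part 2.}
\emph{Necessity.} The first condition is necessary by Theorem~\ref{th:main}. Since $q>p$, the sum $D=\sum_{j,k}|a_jz_{jk}|^q$ is at most $\sum_j(a_jX_j)^q$, which is almost surely finite. By independence,
\[
0<\E e^{-D}\le\exp\Big\{-\sum_jn_j\E\big(1-e^{-|a_j\xi|^q}\big)\Big\}.
\]
The second condition follows because $1-e^{-x}\ge\min(1,x)/2$ for $x\ge0$.

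\emph{Sufficiency.} Take $c=1$, so that the second condition gives \eqref{eq:S}, and let $t=q/p>1$. We use the usual argument for Rosenthal's inequality \cite{Ros}. Multiply the bound $S_j^{t-1}\le2^{t-1}\{Y_{jk}^{t-1}+(S_j-Y_{jk})^{t-1}\}$ by $Y_{jk}$ and sum over $k$. Independence and Jensen's inequality give
\[
\E S_j^t\le2^{t-1}\Big\{\sum_k\E Y_{jk}^t+\E S_j\,(\E S_j^t)^{1-1/t}\Big\}.
\]
Considering which term in braces is larger, we find
\[
\E S_j^t\le2^t\sum_k\E Y_{jk}^t+(2^t\E S_j)^t
\le2^tn_j\E\min(1,|a_j\xi|^q)+(2^t\E|\xi|^p)^t(a_jn_j^{1/p})^q .
\]
This is summable, so $\sum_jS_j^t<\infty$ almost surely, and \eqref{eq:S} gives $f\in\B$.

\medskip\noindent\textbf{Part 3.}
The criterion is of the same kind as Nagaev's criterion for the strong law \cite{Nag}. The terms of its second series are $\inf_{\lambda\ge0}e^{-4\lambda}\E e^{\lambda S_j}$.

\emph{Sufficiency.} These terms dominate $\PP(S_j>4)$. Hence $(S_j)$ is almost surely bounded, and by \eqref{eq:S} so is $(a_jX_j)$.

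\emph{Necessity.} By Lemma~\ref{lem:bc}, there is $c$ for which $\rho_j=\PP(a_jX_j>c)+2^{-j}$ is summable. Almost surely only finitely many of the $a_j|z_{jk}|$ then exceed $c$. By the second Borel--Cantelli lemma, $\sum_jn_jG(c/a_j)<\infty$.

For the second series we use the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. Suppose that $S_j>x+2$ with $x\ge0$. The first partial sum of $S_j$ that exceeds 1 is at most 2, so the later terms add up to more than $x$. These terms are independent of the earlier ones, and their sum is at most $S_j$. Summing over the position of that first partial sum,
\[
\PP(S_j>x+2)\le\PP(S_j>1)\,\PP(S_j>x)\le\rho_j\,\PP(S_j>x).
\]
Hence $\PP(S_j>2m)\le\rho_j^m$. For large $j$, define $\lambda\ge0$ by $e^{2\lambda}=1/(2\rho_j)$. Then
\[
e^{-4\lambda}\E e^{\lambda S_j}\le e^{-4\lambda}\sum_{m\ge0}e^{2\lambda(m+1)}\rho_j^m=4\rho_j,
\]
which is summable. \qed

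\end{document}
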